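# Minimax Exponents for Wasserstein Canonical Variates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Lin define canonical variates for distribution-valued observations by maximizing a Fisher ratio of projected Wasserstein distances. In ambient dimension $d>4$, they show that order $\varepsilon^{-2d}$ observations per subject suffice to estimate the maximizing $q$-dimensional subspace within $\varepsilon$. We determine the best possible exponent when $d$ and the number of subjects are fixed, the distributions lie in the unit ball, the within-class variation is bounded below, and the ratio has global quadratic growth. With $m$ observations per subject, the minimax error has order $m^{-1/2}$ for $q=1$. For $q\ge2$ it is $m^{-1/\max(4,q)}$ up to logarithmic factors. The order is exactly $m^{-1/4}$ for $q=3$ and is smaller by a logarithmic factor for $q=2$. The jump after the first variate comes from arcs of the kind used in Whitney's counterexample to the Morse–Sard theorem. For Gaussian mixtures compared by the Minimized Aggregated Wasserstein distance, we prove a lower bound of order $m^{-1/4}$ with one variate and two well-separated spherical components. The exponent in Li and Lin's mixture bound is therefore sharp.

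**Keywords:** Optimal transport, Canonical variates, Minimax lower bound, Morse–Sard theorem, Distributional data

## 1 Introduction

A single-cell study records many cells from each of a few subjects, so each subject is naturally treated as a probability distribution. Li and Lin (2026) reduce the dimension of such data by choosing the projection that maximizes the ratio of between-class to within-class squared Wasserstein distances. Since only $m$ cells per subject are observed, this projection has to be estimated.

Their analysis has two steps. They first bound the error in the ratio uniformly over projections. They then use quadratic growth to bound the subspace error by the square root of that quantity. Under a moment condition, a subspace error $\varepsilon$ is guaranteed by order $\varepsilon^{-2d}$ cells when $d>4$ and $\varepsilon^{-8}$ cells when $d<4$. For well-separated spherical mixtures of $K$ Gaussians, compared by the Minimized Aggregated Wasserstein (MAW) distance, they obtain $\widetilde O(Kd\,\varepsilon^{-4})$. They give no lower bounds.

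Earlier work bears mainly on the first step. Projection replaces $d$ by $q$ in the convergence of empirical Wasserstein distances (Niles-Weed and Rigollet, 2022; Lin et al., 2021). Squared costs also converge faster than the triangle inequality suggests (Chizat et al., 2020; Manole and Niles-Weed, 2024). The minimax lower bounds in these papers concern the value of a distance, and the subspace guarantee of Niles-Weed and Rigollet again takes the square root of a value error. For smooth objectives this square root is wasteful: classical canonical variates converge at rate $m^{-1/2}$. This leads to our question: *Is the square-root loss for Wasserstein canonical variates a feature of the proof or of the problem?*

The answer depends on how Kantorovich potentials respond to a small change of projection. Stability of potentials is known for sources with regular densities (Delalande and Mérigot, 2023), and uniqueness is known on rectifiably connected supports (Ford, 2026). The canonical-variate problem assumes neither. Our examples exploit this with discrete analogues of the arcs of Whitney (1935), along which a function can vary although its gradient vanishes. Such arcs exist for $C^{1,1}$ functions in three dimensions but not in two (Bates, 1993), and this threshold appears in the statistical rates.

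We fix $d$ and the number of subjects, and assume a positive within-class variation and global quadratic growth. Our contributions are as follows.

(i) For distributions on the unit ball, no estimator improves on $m^{-1/\max(4,q)}$ by more than logarithmic factors when $q\ge2$. From the second variate on, the square-root loss belongs to the problem.

(ii) On the same class, the empirical maximizer attains these exponents, and it attains the optimal rate $m^{-1/2}$ when $q=1$. For $q=2$ it gains a logarithmic factor over $m^{-1/4}$, by a stability estimate for planar potentials that needs no density or connectedness.

(iii) The exponent $4$ in the MAW bound cannot be lowered, even for $q=1$ and $K=2$.

Section 2 defines the estimation problem. Section 3 states the results and describes the constructions. Section 4 concludes, and the appendices contain the proofs.

## 2 Preliminaries

We identify a $q$-dimensional subspace of $\mathbb R^d$, $1\le q<d$, with its orthogonal projector $P=AA^\top$, where $A^\top A=I_q$. The set of these projectors is $\operatorname{Gr}(q,d)$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Frobenius norm, and $B_d$ for the closed unit ball. The distance $\|P-P'\|$ is within absolute constant factors of the Grassmann distance.

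The projected squared 2-Wasserstein distance between $\mu$ and $\mu'$ is
$$
D(P;\mu,\mu')=\min_{X\sim\mu,\;X'\sim\mu'}\mathbb E\,|P(X-X')|^2 .
$$
There are $n$ subjects with distributions $\mu_1,\dots,\mu_n$ and fixed labels. We assume that there are at least two classes and that some class has at least two subjects. Let $V_B(P)$ and $V_W(P)$ be the averages of $D$ over all between-class and all within-class pairs. The Fisher ratio is $r=V_B/V_W$, and $P^*$ denotes its maximizer. We impose
$$
V_W(P)\ge\nu,\qquad r(P^*)-r(P)\ge\varrho\,\|P-P^*\|^2\qquad\text{for all }P\in\operatorname{Gr}(q,d).\tag{1}
$$
These are Li and Lin's conditions, except that they assume quadratic growth only in a neighborhood containing the estimate. The global form strengthens our lower bounds and replaces that localization premise in our upper bounds.

Let $\mathcal C(\nu,\varrho)$ be the set of $n$-tuples of distributions on $B_d$ satisfying (1). Each subject supplies $m$ cells, and all cells are independent. The minimax risk is
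$$
\mathcal R_m=\inf_{\widetilde P}\ \sup_{\mathcal C(\nu,\varrho)}\mathbb E\,\|\widetilde P-P^*\|,
$$
where the infimum is over all estimators. Hats denote quantities computed from the empirical measures. In particular, $\widehat P$ is a global maximizer of $\widehat r$, chosen arbitrarily if $\widehat V_W$ vanishes somewhere. Positive constants $c,C$ may depend on $d,n,\nu,\varrho$, but not on $m$.

We use two standard facts.

**Eigengap inequality** (Vu et al., 2013, Lemma 3.1). Let $S$ be symmetric, with a gap $\gamma>0$ between its $q$th and $(q+1)$st largest eigenvalues. Let $P_S$ project onto its leading $q$ eigenvectors. Every $F$ in the convex hull of $\operatorname{Gr}(q,d)$ satisfies
$$
\langle S,P_S-F\rangle\ge\tfrac{\gamma}{2}\|P_S-F\|^2.\tag{2}
$$

**Two-point bound.** Suppose two models have maximizers at distance $t$, and the Kullback–Leibler divergence between their sample laws is at most $1/4$. By Pinsker's inequality, every estimator errs by at least $t/2$ with probability at least $1/4$ under one of them.

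## 3 Results

### 3.1 The Minimax Rate

**Theorem 1 (Wasserstein canonical variates).** *There are $\nu_0,\varrho_0>0$, depending only on $d$ and $n$, such that the following holds for $0<\nu\le\nu_0$, $0<\varrho\le\varrho_0$ and all large $m$:*
$$
c\,\underline a_m\le\mathcal R_m\le\sup_{\mathcal C(\nu,\varrho)}\mathbb E\,\|\widehat P-P^*\|\le C\,\overline a_m .
$$

| $q$ | $\underline a_m$ | $\overline a_m$ |
|---|---|---|
| $1$ | $m^{-1/2}$ | $m^{-1/2}$ |
| $2$ | $m^{-1/4}(\log m)^{-1}$ | $m^{-1/4}(\log m)^{-1/12}$ |
| $3$ | $m^{-1/4}$ | $m^{-1/4}$ |
| $4$ | $m^{-1/4}$ | $m^{-1/4}(\log m)^{1/2}$ |
| $\ge5$ | $(m\log m)^{-1/q}$ | $m^{-1/q}$ |

*The upper bounds hold for all $\nu,\varrho>0$.*

Thus accuracy $\varepsilon$ takes order $\varepsilon^{-2}$ cells for one variate. For more variates it takes $\varepsilon^{-\max(4,q)}$ cells, up to logarithms. The lower bounds use bounded distributions, so they also apply under Li and Lin's moment condition.

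### 3.2 Lower-Bound Constructions

#### 3.2.1 From Transport Plans to Subspaces

A *template* consists of finitely supported laws for $(X,Z)\in B_q\times\{-1,1\}$ and for $Y\in B_q$, such that
$$
\mathbb E[ZX]=0,\qquad \mathbb E[XX^\top]\succeq\lambda I_q,\qquad \mathbb E[YY^\top]\succeq\lambda I_q,\qquad\lambda=\tfrac1{2q}.
$$
The sign $Z$ will be an extra ambient coordinate. Let $W$ be the 2-Wasserstein distance between the laws of $X$ and $Y$. Call a coupling of $(X,Z)$ with $Y$ *nearly optimal* if $\mathbb E|Y-X|^2\le1.02\,W^2$. Let $P_0$ project onto the first $q$ coordinates.

**Proposition 2 (Template reduction).** *Every template determines a member of $\mathcal C(\nu_0,\varrho_0)$ with the following properties.*

*(a) Each cell can be simulated from one draw of $(X,Z)$ or of $Y$, by a rule that does not depend on the template.*

*(b) $\|P^*-P_0\|\le CW$.*

*(c) Suppose distinct points in the union of the supports of $X$ and $Y$ are at least $h$ apart. If every nearly optimal coupling has $|\mathbb E[Z(Y-X)]|\ge\gamma$, then $\|P^*-P_0\|\ge c\min(h,\gamma)$.*

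Appendix A gives the proof. It remains to find an undetectable change of weights that causes a large displacement correlated with $Z$.

#### 3.2.2 Whitney Chains

An *$(N,h)$-chain* is a sequence $u_0,\dots,u_N\in\frac1{8q}B_q$ with two properties. First, each step $v_i=u_{i+1}-u_i$ has the form $\pm he_a$ or $h(\pm e_a\pm e_b)$, where $a\ne b$ and $a,b\le\min(q,3)$. Second,
$$
\sum_{l=i}^{j-1}|v_l|^2\le\tfrac23\,|u_j-u_i|^2\qquad\text{whenever }j\ge i+2.\tag{3}
$$
Under quadratic cost, it is therefore cheaper to relay mass along the chain than to take any shortcut.

**Lemma 3 (Long chains).** *For all large $m$ there is an $(N,h)$-chain with $c\sqrt m\le N\le\sqrt m$, where $h\ge c\,m^{-1/4}$ if $q\ge3$ and $h\ge c\,m^{-1/4}/\log m$ if $q=2$.*

**Proposition 4 (Amplification along a chain).** *If an $(N,h)$-chain exists with $N\le\sqrt m$, then $\mathcal R_m\ge cNh/\sqrt m$ for $\nu\le\nu_0$ and $\varrho\le\varrho_0$.*

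The idea is to move a mass $s\asymp m^{-1/2}$ from one end of the chain to the other. The sample cannot reliably detect this change. The optimal plan, however, moves mass $s$ across every step. The sign $Z$ records the orientation of each step, so these displacements add up and turn the canonical subspace by order $sNh$.

Appendix B proves both statements. They give the lower bounds in Theorem 1 for $q=2,3,4$. For $q=1$, use the one-step chain $u_0=0$, $u_1=1/8$. The case $q\ge5$ needs a different template, given in Appendix C.

### 3.3 Increments of the Empirical Objective

For a subject pair, put $\Delta(P)=D(P;\widehat\mu,\widehat\mu')-D(P;\mu,\mu')$. Taking maxima over subject pairs, define
$$
\zeta=\max\,\sup_P|\Delta(P)|,\qquad
\zeta(\delta)=\max\sup_{\|P-P'\|\le\delta}|\Delta(P)-\Delta(P')| .
$$

**Proposition 5 (Increment bounds).** *Let the subject distributions be supported on $B_d$, and let $m\ge2$.*

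*(a) $\mathbb E\zeta$ is at most $Cm^{-1/2}$ for $q\le3$, $Cm^{-1/2}\log m$ for $q=4$, and $Cm^{-2/q}$ for $q\ge5$.*

*(b) For $q=1$, there is a random variable $\omega$ with $\mathbb E\omega\le Cm^{-1/2}$ such that $\zeta\le64\omega$ and $\zeta(\delta)\le64\omega\delta$ for all $\delta$.*

*(c) For $q=2$ and $0<\delta\le10^{-4}$, we have $\mathbb E\zeta(\delta)\le Cm^{-1/2}(\log1/\delta)^{-1/6}$.*

Part (a) is the argument of Chizat et al. (2020), made uniform over projections. Parts (b) and (c) are what improve on the square-root bound. Appendix D proves the proposition and deduces the upper bounds in Theorem 1.

### 3.4 Gaussian Mixtures under MAW

Squared MAW is the optimal cost of coupling the components of two mixtures, where a pair of components costs its squared Wasserstein distance. The MAW ratio replaces $D$ by squared MAW between the projected mixtures.

**Theorem 6 (One variate for Gaussian mixtures).** *Let $q=1$ and fix $R\ge1$, on which constants may also depend. Suppose each subject is an equal-weight mixture of two spherical Gaussians with standard deviations in $[1,4]$. Suppose the two means have norm at most $5R$ and are at least $2R$ apart. For all large $m$, the following hold.*

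*(a) Among such models whose MAW ratio satisfies (1), with $\nu,\varrho$ sufficiently small, the minimax risk for the MAW maximizer is at least $c\,m^{-1/4}$.*

*(b) For every such model whose Wasserstein ratio satisfies (1), the empirical Wasserstein maximizer has risk at most $Cm^{-1/2}\log m$.*

Appendix E gives the proof. Since $R$ is arbitrary, part (a) lies in the well-separated regime of Li and Lin and matches their $\varepsilon^{-4}$ up to logarithms. Their sufficient sample sizes favor the mixture representation. For one variate, when each ratio is judged on its own target, the worst-case exponents are ordered the other way.

## 4 Conclusion and Discussion

Under (1) and bounded support, one Wasserstein canonical variate can be estimated at the parametric rate, while a second variate halves the exponent. Under MAW the slower exponent already occurs for the first variate.

Theorem 1 gives the exact order only for $q=1$ and $q=3$. Logarithmic gaps remain for other $q$. We have not tracked the dependence on $d$, and the upper bounds concern global maximizers rather than the output of a particular algorithm. The chains are also highly irregular. It would be useful to know which regularity conditions restore the rate $m^{-1/2}$ for two variates, the case most used in visualization.

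## Appendix A. Proof of the Template Reduction

**The subjects.** Let $Z'$ consist of $d-q-1$ independent uniform signs, independent of $(X,Z)$. Put $U=(X,Z,Z')$ and $\bar Y=(Y,0)\in\mathbb R^d$. Write $M_U=\mathbb E[UU^\top]$, and similarly for other vectors. Then $|U|\le\sqrt d$ and
$$
\lambda I\preceq M_U=\operatorname{diag}(M_X,I_{d-q})\preceq I.
$$
Choose a class with $n_1\ge2$ subjects, and set $\beta=(n_1-1)/n_1$ and $\epsilon=\lambda/(4\sqrt d)$. Give one subject in this class the point mass at $0$, and give the others the law of $\epsilon U/(2\beta)$. Give every subject outside the class the law of $\bar Y$. These laws lie on $B_d$, and (a) holds.

The within-class variation is a fixed positive multiple of $\langle P,M_U\rangle\ge q\lambda=1/2$. This gives $\nu_0$. Expanding the between-class costs gives $r=c_1+c_2f$, where $c_1,c_2>0$ do not depend on the template and
$$
f(P)=\frac{\langle P,M_{\bar Y}\rangle-\epsilon\max_\pi\mathbb E_\pi[U^\top P\bar Y]}{\langle P,M_U\rangle}.
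$$
Here $\pi$ ranges over couplings of $U$ and $\bar Y$. The maximum $f^*$ of $f$ satisfies $0\le f(P_0)\le f^*\le3$.

**Quadratic growth.** Define
$$
S_\pi=M_{\bar Y}+f^*(I-M_U)-\tfrac\epsilon2\,\mathbb E_\pi[\bar YU^\top+U\bar Y^\top].
$$
For $P\in\operatorname{Gr}(q,d)$,
$$
\ell(P):=\min_\pi\langle P,S_\pi\rangle=qf^*+\langle P,M_U\rangle\,(f(P)-f^*).\tag{4}
$$
The first two terms of $S_\pi$ sum to $\operatorname{diag}(H,0)$ with $\lambda I_q\preceq H\preceq4I_q$. The last term has operator norm at most $\lambda/4$. Thus every $S_\pi$ has eigengap at least $\lambda/2$ and operator norm at most $5$.

As in Paty and Cuturi (2019), apply the minimax theorem to $\langle F,S_\pi\rangle$, with $F$ in the convex hull of $\operatorname{Gr}(q,d)$. Let $(P^*,\pi^*)$ be a saddle point. By (2), $P^*$ is the leading projector of $S_{\pi^*}$, and
$$
\ell(P)\le\langle P,S_{\pi^*}\rangle\le\ell(P^*)-\tfrac\lambda4\|P-P^*\|^2 .
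$$
By (4), $P^*$ maximizes $f$, and $f^*-f(P)\ge\frac{\lambda}{4q}\|P-P^*\|^2$. This gives $\varrho_0$.

**Proof of (b).** The upper off-diagonal block of $S_\pi$ is $-\frac\epsilon2G_\pi$, where
$$
G_\pi=\mathbb E_\pi[Y(Z,Z')^\top]=\mathbb E_\pi[(Y-X)(Z,Z')^\top].
$$
Let $\pi$ attain $\ell(P_0)$. Then $\mathbb E_\pi|Y-X|^2=W^2$, so $\|G_\pi\|\le\sqrt d\,W$. Also
$$
\langle P^*,S_\pi\rangle\ge\ell(P^*)\ge\ell(P_0)=\langle P_0,S_\pi\rangle.
$$
The block-diagonal part $S^\circ$ of $S_\pi$ has leading projector $P_0$ and gap at least $\lambda/2$. By (2),
$$
\tfrac\lambda4\|P^*-P_0\|^2\le\langle S^\circ,P_0-P^*\rangle\le\langle S^\circ-S_\pi,P_0-P^*\rangle\le\epsilon\|G_\pi\|\,\|P^*-P_0\|.
$$

**Proof of (c).** Since $S_{\pi^*}$ commutes with $P^*$,
$$
\tfrac{\epsilon}{\sqrt2}\|G_{\pi^*}\|=\|S_{\pi^*}P_0-P_0S_{\pi^*}\|\le10\,\|P^*-P_0\|.\tag{5}
$$
We may assume $\|P^*-P_0\|\le h/(400\sqrt d)$. Let $\xi$ be the first $q$ coordinates of $(P^*-P_0)U$, so that $|\xi|\le h/400$. The coupling $\pi^*$ maximizes $\mathbb E\langle X+\xi,Y\rangle$. Because $\xi$ is a function of $U$, it also minimizes
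$$
\mathbb E\big[\,|Y-X|^2-2\langle\xi,Y-X\rangle\,\big].
$$
Now $|Y-X|$ is zero or at least $h$. The integrand therefore lies between $\frac{199}{200}|Y-X|^2$ and $\frac{201}{200}|Y-X|^2$. Hence $\pi^*$ is nearly optimal, $\|G_{\pi^*}\|\ge\gamma$, and (5) finishes the proof. ∎

**Padding.** Any finitely supported laws for $(X,Z)$ and $Y$ with $X,Y\in\frac1{8q}B_q$ can be made into a template. Let $b=\mathbb E[ZX]$. Keep each law with probability $1/2$. Otherwise draw $X$, or $Y$, uniformly from the *padding points* $\pm e_1,\dots,\pm e_q$. At $X=\pm e_j$, let $Z$ have conditional mean $\mp qb_j$. This cancels $\mathbb E[ZX]$ and contributes $\lambda I_q$ to both second-moment matrices.

## Appendix B. Whitney Chains

### B.1 Proof of Lemma 3

Work in $\mathbb R^p\subseteq\mathbb R^q$ with $p=\min(q,3)$. Following the classical idea of Osgood (1903) and Whitney (1935), we insert gaps into a space-filling path.

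**A stretched Hilbert path.** In the grid $\{0,\dots,2^k-1\}^p$, an *$\ell$-cube* is a dyadic subcube with $2^\ell$ points per side. The discrete Hilbert curve is a nearest-neighbor path that visits every grid point once and visits the points of each $\ell$-cube consecutively (Sagan, 1994, Chapter 2).

Say that $[i-1,i]$ has *level* $\ell$ if $2^\ell$ is the largest power of two dividing $i$. On every axis, stretch the intervals of level $\ell$ to length
$$
w_\ell=\lceil2^{3\ell/2}\rceil\quad(p=3),\qquad w_\ell=\lceil2^\ell/k\rceil\quad(p=2).
$$
The path becomes a simple axis-parallel arc with integer vertices. It lies in a cube of side $\sum_{\ell<k}2^{k-\ell-1}w_\ell\le3\cdot2^{pk/2}$. Vertices from different $\ell$-cubes are now at least $w_\ell$ apart.

An edge crossing an interval of level $\ell$ joins two different $\ell$-cubes. A $j$-cube therefore contains fewer than $2^{p(j-\ell)}$ such edges, and the length of the arc inside it is at most
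$$
\sum_{\ell<j}2^{p(j-\ell)}w_\ell\le4\cdot2^{pj}.
$$
In particular, the total length is between $2^{pk}-1$ and $4\cdot2^{pk}$.

**Arc length against distance.** Let $L(x,y)$ be the length of the arc between $x$ and $y$. Put $\kappa=1$ if $p=3$ and $\kappa=k$ if $p=2$, and let $\Lambda=32\kappa^2$. If $x\ne y$ are vertices whose smallest common cube is a $j$-cube, then
$$
L(x,y)\le4\cdot2^{pj}\le\Lambda w_{j-1}^2\le\Lambda|x-y|^2 .
$$
We claim that all points of the arc satisfy
$$
L(x,y)\le2|x-y|+\Lambda|x-y|^2.\tag{6}
$$
This is clear for two points on one edge. Otherwise it suffices to find endpoints $x_0,y_0$ of the two edges such that $|x-x_0|$, $|y-y_0|$ and $|x_0-y_0|$ are all at most $|x-y|$.

Suppose first that the edges do not cross the same interval of the same axis. Slide $x$ along its edge to the endpoint $x_0$ nearest $y$. Then slide $y$ to the endpoint $y_0$ nearest $x_0$. Each slide reduces one coordinate difference by the distance traveled, which gives the three bounds.

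Suppose instead that both edges cross the same interval, of level $\ell$. Take their lower endpoints, so that $|x_0-y_0|\le|x-y|$. These endpoints lie in different $\ell$-cubes, since otherwise two edges of the path would join the same two $\ell$-cubes. Thus $|x_0-y_0|\ge w_\ell$, which is the length of each edge. This proves (6).

**Sampling the arc.** Let $M=2\Lambda+4$. Take the points whose arc-length position is a multiple of $1/M$, omitting the corners. Call them $u_0,\dots,u_N$. The steps have the required form with $h=1/M$, and
$$
\sum_{l=i}^{j-1}|v_l|^2=L(u_i,u_j)/M .
$$
To check (3), cut the arc into unit lattice segments. If $u_i$ and $u_j$ lie on disjoint segments, then $|u_j-u_i|\ge1$. By (6), the sum is then at most $\frac12|u_j-u_i|^2$.

Otherwise the two points lie within two consecutive segments. The steps between them have nonnegative inner products, and consecutive steps have inner product $M^{-2}$. Since $|v_l|^2\le2M^{-2}$ and $j-i\ge2$,
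$$
|u_j-u_i|^2\ge\sum_l|v_l|^2+2(j-i-1)M^{-2}\ge\tfrac32\sum_l|v_l|^2 .
$$

Finally, rescale by $c\,2^{-pk/2}$ to fit into $\frac1{8q}B_q$. Then $N\asymp\kappa^22^{pk}$ and $h\asymp1/(\kappa\sqrt N)$. The largest $k$ with $N\le\sqrt m$ has $N\asymp\sqrt m$ and $k\le C\log m$. ∎

### B.2 Proof of Proposition 4

**Two templates.** With probability $1/2$, let $X$ be uniform on $\{u_0,u_N\}$. Otherwise let it be uniform on $\{u_0,\dots,u_{N-1}\}$. Let $\mathbf w$ consist of the first $q$ entries of $(1,2,3,0,0,\dots)$. Then $|\mathbf w|\le4$ and $|\langle\mathbf w,v_i\rangle|\ge h$. At $u_i$ with $i<N$, set $Z=\operatorname{sign}\langle\mathbf w,v_i\rangle$. At $u_N$, set $Z=1$.

After padding, each endpoint has mass at least $1/8$, and each $u_i$ with $i<N$ has mass at least $1/(4N)$. Put $s=1/(8\sqrt{nm})\le1/(8N)$. In the first template, $Y$ has the law of $X$. In the second, the law of $Y$ is obtained by moving mass $s$ from $u_0$ to $u_N$.

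The $\chi^2$ divergence of the second law of $Y$ from the first is at most $16s^2$. The Kullback–Leibler divergence between the full samples is therefore at most $16nms^2=1/4$. In the first template $W=0$, so $P^*=P_0$ by Proposition 2(b).

**Nearly optimal couplings in the second template.** Put $g(u_i)=\sum_{l<i}|v_l|^2$, and let $g=0$ at the padding points. Note that $0\le g\le1/16$, while the padding points are at least $7/8$ from the chain.

Call a move from $u_i$ to $u_{i+1}$ *forward*. A forward move has $g(y)-g(x)=|y-x|^2$. By (3) and the preceding remark, every other move has $g(y)-g(x)\le\frac23|y-x|^2$. Every coupling has $\mathbb E[g(Y)-g(X)]=s\,g(u_N)$, and moving mass $s$ across each step costs exactly this amount. Hence
$$
W^2=s\,g(u_N)\ge sNh^2.
$$

For a nearly optimal coupling, let $a$ and $b$ be the contributions of forward moves and other moves to $\mathbb E|Y-X|^2$. Then $a+\frac23b\ge W^2$ and $a+b\le1.02W^2$. It follows that $b\le0.06W^2$ and $a\ge0.96W^2$.

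The quantity $Z\langle\mathbf w,Y-X\rangle$ is at least $|Y-X|^2/(2h)$ on forward moves and at least $-4|Y-X|^2/h$ on other moves. Thus
$$
|\mathbb E[Z(Y-X)]|\ge\frac{a/2-4b}{4h}\ge\frac{W^2}{20h}\ge\frac{sNh}{20}.
$$
Proposition 2(c) gives $\|P^*-P_0\|\ge c\,sNh$. The two-point bound completes the proof. ∎

## Appendix C. The Lower Bound for Five or More Variates

We reduce from tolerant uniformity testing, as Niles-Weed and Rigollet (2022) do for the value of the distance. Paired support points are used for the value problem by Leung et al. (2026).

Let $\mathsf u$ be the uniform law on $\{1,\dots,N\}$. We use Theorem 3.1 of Canonne et al. (2022). For $0<\epsilon_1<\epsilon_2$ below an absolute constant, distinguishing $\|p-\mathsf u\|_1\le\epsilon_1$ from $\|p-\mathsf u\|_1\ge\epsilon_2$ with probability $4/5$ requires $\Omega(\epsilon_1\epsilon_2^{-2}N/\log N)$ samples from $p$.

Choose $N$ pairs $x_i^\pm=x_i\pm he_1/2$ in $\frac1{8q}B_q$, with $h\asymp N^{-1/q}$, so that points of different pairs are at least $4h$ apart. For large $N$, the padding points are also at least $4h$ from all other points. Define the laws as follows.

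- $X$ has mass $(p_i+1/N)/4$ at each of $x_i^\pm$, with $Z=\mp1$ there.
- $Y$ has mass $p_i/2$ at $x_i^+$ and mass $1/(2N)$ at $x_i^-$.

Here $\mathbb E[ZX]=-he_1/2$, so the padding does not depend on $p$. Every cell can therefore be simulated from one sample of $p$.

After padding, the total variation distance between $X$ and $Y$ is $\tau=\|p-\mathsf u\|_1/8$. Each pair has the same total mass under both laws, so $W^2=\tau h^2$.

Consider a nearly optimal coupling. It moves mass at least $\tau$ at cost at most $2\tau h^2$. Moves of length at least $4h$ therefore have probability at most $\tau/8$ and contribute at most $\tau h/2$ to $\mathbb E|Y-X|$. Every other move stays within a pair and has $Z\langle e_1,Y-X\rangle=h$. Thus $|\mathbb E[Z(Y-X)]|\ge3\tau h/8$, and Proposition 2 gives
$$
c\,\tau h\le\|P^*-P_0\|\le C\sqrt\tau\,h .
$$

Fix $\epsilon_2$, and then fix $\epsilon_1$ so small that the two hypotheses give ranges of $\|P^*-P_0\|$ separated by $c'h$. An estimator with error below $c'h/2$ with probability $4/5$ would solve the testing problem from $nm$ samples. This is impossible for $N=\lceil C'm\log m\rceil$ with $C'$ large. Hence $\mathcal R_m\ge c\,(m\log m)^{-1/q}$. ∎

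## Appendix D. Upper Bounds

### D.1 Proof of Proposition 5(a)

Let $\mathcal F$ be the class of functions $x\mapsto\varphi_0(A^\top x)$ on $B_d$, where $A^\top A=I_q$, $|\varphi_0|\le4$, and $|\cdot|^2-\varphi_0$ is convex and 2-Lipschitz on $B_q$. By Kantorovich duality, $D(P;\mu,\mu')$ is the maximum of $\int\varphi\,d\mu+\int\psi\,d\mu'$ over bounded measurable pairs satisfying
$$
\varphi(x)+\psi(y)\le|P(x-y)|^2\qquad(x,y\in B_d).
$$
Taking conjugate potentials on $B_q$, the first normalized to vanish at $0$, gives an optimal pair in $\mathcal F$. Writing $\|\sigma\|_{\mathcal F}=\sup_{f\in\mathcal F}|\int f\,d\sigma|$, we obtain
$$
|\Delta(P)|\le\|\widehat\mu-\mu\|_{\mathcal F}+\|\widehat\mu'-\mu'\|_{\mathcal F}.
$$

Uniformly bounded and uniformly Lipschitz convex functions on $B_q$ have sup-norm entropy $O(t^{-q/2})$ at scale $t$ (Bronshtein, 1976). Adding a net for $A$ gives the same bound for $\mathcal F$. For a class $\mathcal H$ bounded by $b$, with sup-norm covering numbers $N(t)$, Dudley's inequality states that
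$$
\mathbb E\|\widehat\mu-\mu\|_{\mathcal H}\le C\inf_{0\le\alpha\le b}\Big\{\alpha+m^{-1/2}\int_\alpha^b\sqrt{1+\log N(t)}\,dt\Big\}.\tag{7}
$$
Take $\alpha=0$ for $q\le3$ and $\alpha=m^{-2/q}$ for $q\ge4$. ∎

### D.2 Proof of Proposition 5(b)

Let $\omega$ be the supremum of $|(\widehat\mu_k-\mu_k)(H)|$ and $|\int_Hx\,d(\widehat\mu_k-\mu_k)|$ over subjects $k$ and open or closed half-spaces $H$. The functions $\mathbf 1_H$ and $x_j\mathbf 1_H$ form bounded VC-subgraph classes. Hence $\mathbb E\omega\le Cm^{-1/2}$ (van der Vaart and Wellner, 1996, Sections 2.6 and 2.14).

For $|a|\le1$, write $D(a)=\min\mathbb E\langle a,X-X'\rangle^2$, where $X\sim\mu$ and $X'\sim\mu'$. Fix $a\ne0$. Let $T$ be the uniformly distributed rank of $\langle a,X\rangle$, with ties broken by independent randomization. Define
$$
J(u)=\mathbb E[X\mathbf 1\{T>u\}]=\int x\,\theta_u(x)\,d\mu(x).
$$
Here $\int\theta_u\,d\mu=u$, and $\theta_u$ has the form $\mathbf 1\{\langle a,x\rangle>t\}+\alpha\mathbf 1\{\langle a,x\rangle=t\}$ with $0\le\alpha\le1$. The function $J$ is 1-Lipschitz. Define $\widehat J$ and $\widehat\theta_u$ from $\widehat\mu$ in the same way. The threshold functions $\theta_u$ and $\widehat\theta_u$ are pointwise ordered, so
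$$
|J(u)-\widehat J(u)|\le\Big|\int(\theta_u-\widehat\theta_u)\,d\mu\Big|+\omega=\Big|\int\widehat\theta_u\,d(\widehat\mu-\mu)\Big|+\omega\le2\omega .
$$

Couple $X$ and $X'$ so that they have the same rank. This monotone coupling is optimal. Wherever $D$ is differentiable, it therefore gives
$$
\nabla D(a)=2\,\mathbb E[(X-X')\langle a,X-X'\rangle].
$$
Let $F$ be the distribution function of $\langle a,X'\rangle$. Then $\langle a,X'\rangle=-1+\int_{-1}^1\mathbf 1\{T>F(t)\}\,dt$, and so
$$
\mathbb E[X\langle a,X'\rangle]=-J(0)+\int_{-1}^1J(F(t))\,dt .
$$
Passing to empirical measures changes this expression by at most $2\omega+2\cdot3\omega=8\omega$. The other three terms of the gradient have the same form. Hence $|\nabla\widehat D-\nabla D|\le64\omega$ almost everywhere.

The Lipschitz function $\widehat D-D$ is thus $64\omega$-Lipschitz on $B_d$, and it vanishes at $0$. Finally, unit vectors with $\langle a,a'\rangle\ge0$ satisfy $|a-a'|\le\|aa^\top-a'a'^\top\|$. ∎

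### D.3 A Quantitative Sard Lemma in the Plane

The next lemma is a quantitative form of the planar case of Bates (1993). The study of nearly critical values goes back to Yomdin (1983).

**Lemma 7.** *Let $0<\eta<1/2$. Suppose a nonempty set $\Gamma\subset[-2,2]^2\times\mathbb R$ satisfies*
$$
|t-t'|\le|u-u'|^2+\eta\qquad\text{for all }(u,t),(u',t')\in\Gamma.
$$
*Then the open $\eta$-neighborhood of $\{t:(u,t)\in\Gamma\text{ for some }u\}$ has Lebesgue measure at most $C(\log1/\eta)^{-1/3}$.*

*Proof.* Let $S$ be the projection of $\Gamma$ to the plane, and let $\rho=\operatorname{dist}(\cdot,S)$. Put $k=\lfloor\frac14\log_2(1/\eta)\rfloor$. For $0\le j\le k$, let $\mathcal Q_j$ be the dyadic squares in $[-2,2]^2$ of side $r_j=2^{-j}$ that meet $S$. For $Q\in\mathcal Q_j$, put $\beta_Q=\max_Q\rho/r_j\le\sqrt2$.

Since $\rho$ is 1-Lipschitz, $\rho\ge\beta_Qr_j/2$ on a part of $Q$ of area at least $c\beta_Q^2r_j^2$. Summing a geometric series at each point gives
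$$
\sum_{j=0}^k\sum_{Q\in\mathcal Q_j}\beta_Q^3r_j^2\le C\int_{[-2,2]^2}\sum_j\frac{\rho}{r_j}\mathbf 1\{\rho\le\sqrt2\,r_j\}\le C .
$$
By pigeonholing and Hölder's inequality, some scale $r=r_j$ has $\sum_{Q\in\mathcal Q_j}\beta_Qr^2\le C(k+1)^{-1/3}$.

Fix $Q$ at this scale, and put $b=\beta_Qr+\sqrt\eta\le3r$. Divide the segment between two points of $S\cap Q$ into at most $Cr/b$ pieces of length at most $b$. Replace each interior division point by a point of $S$ within distance $b$. Applying the hypothesis along this sequence shows that values of $t$ above $Q$ differ by at most $C(r/b)(9b^2+\eta)\le Crb$.

Since $\eta\le rb$, the $\eta$-neighborhood of these values also has measure at most $Crb$. Summing over $Q$ and using $r\ge\eta^{1/4}$ gives the bound $C(k+1)^{-1/3}+C\eta^{1/4}$. ∎

### D.4 Proof of Proposition 5(c)

Let $\|P-\widetilde P\|\le\delta$ and put $\sigma=2\sqrt\delta$. The two ground costs differ by at most $\sigma^2$ on $B_d\times B_d$. Fix any two distributions on $B_d$. Let $(\varphi,\psi)$ and $(\widetilde\varphi,\widetilde\psi)$ be optimal pairs from $\mathcal F$ for $P$ and $\widetilde P$. We will modify the first pair so that it remains optimal and is close to the second.

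**Critical pairs.** Let $s(x,y)=|P(x-y)|^2-\varphi(x)-\psi(y)\ge0$, and define $\widetilde s$ likewise. Put $g_1=\widetilde\varphi-\varphi$ and $g_2=\psi-\widetilde\psi$. Then
$$
\big|\,g_1(x)-g_2(y)-s(x,y)+\widetilde s(x,y)\,\big|\le\sigma^2.\tag{8}
$$
Call $(x,y)$ *critical* if $s(x,y)\le2\sigma$ and $\widetilde s(x,y)\le2\sigma$. Write $P=AA^\top$, and attach to such a pair the point $u=A^\top(x+y)\in[-2,2]^2$. For two critical pairs $(x,y)$ and $(x',y')$,
$$
s(x,y')+s(x',y)=s(x,y)+s(x',y')+2(x-x')^\top P(y-y')\le4\sigma+\tfrac12|u-u'|^2 .
$$
Applying (8) at $(x,y')$ and at $(x',y')$ gives
$$
g_1(x)-g_1(x')\le s(x,y')+2\sigma+2\sigma^2\le|u-u'|^2+8\sigma .
$$
Let $E$ be the open $8\sigma$-neighborhood of the values $g_1(x)$ at critical pairs. By Lemma 7, $E$ has measure at most $C(\log1/\delta)^{-1/3}$.

**Modified potentials.** Define
$$
\Theta(t)=(1-\sigma)\int_0^t\mathbf 1_{\mathbb R\setminus E},\qquad K(x,y)=\Theta(g_1(x))-\Theta(g_2(y)).
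$$
At a critical pair, (8) gives $|g_1(x)-g_2(y)|\le3\sigma$, so $K(x,y)=0$. We claim that the pair $(\varphi+\Theta\circ g_1,\ \psi-\Theta\circ g_2)$ is optimal for $P$.

Feasibility means $K\le s$. This is clear if $g_1(x)\le g_2(y)$, so assume $g_1(x)>g_2(y)$. If $s\le\sigma$, then (8) gives $\widetilde s\le2\sigma$, and $K=0$. If $s>\sigma$, then (8) gives $K\le(1-\sigma)(s+\sigma^2)\le s$.

For optimality, take an optimal coupling for $\widetilde P$. It is concentrated on $\{\widetilde s=0\}$. On this set, $g_1(x)<g_2(y)$ forces $s\le\sigma^2$, and hence $K=0$. Thus $K\ge0$ almost surely. The modification does not decrease the dual value, which proves the claim.

The pair $(\widetilde\varphi,\widetilde\psi)$ differs from the modified pair by $(\Psi\circ g_1,-\Psi\circ g_2)$, where $\Psi(t)=t-\Theta(t)$. On $[-8,8]$, the function $\Psi$ is 1-Lipschitz and bounded by $b_\delta=C(\log1/\delta)^{-1/3}$.

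Let $\mathcal H$ consist of all functions $\Psi\circ(f-f')$ with $f,f'\in\mathcal F$ and $\Psi$ having these two properties. This class is nonrandom. Its entropy is $O(1/t)$, because both Lipschitz functions on an interval and the class $\mathcal F$ for $q=2$ have that entropy. By (7),
$$
\mathbb E\|\widehat\mu-\mu\|_{\mathcal H}\le C\sqrt{b_\delta/m}.
$$

**Interpolation.** For $t\in[0,1]$, let $\mu_t=(1-t)\mu+t\widehat\mu$, and define $\mu'_t$ likewise. The function $t\mapsto D(P;\mu_t,\mu_t')$ is convex and Lipschitz. Wherever it is differentiable, its derivative is $\int\varphi\,d(\widehat\mu-\mu)+\int\psi\,d(\widehat\mu'-\mu')$ for *every* optimal pair at $t$. The same holds for $\widetilde P$. Apply the preceding construction to $(\mu_t,\mu_t')$ and integrate the resulting bound over $t$. This gives
$$
|\Delta(P)-\Delta(\widetilde P)|\le\|\widehat\mu-\mu\|_{\mathcal H}+\|\widehat\mu'-\mu'\|_{\mathcal H}.
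$$
The right side does not depend on $P$ or $\widetilde P$, so (c) follows. ∎

### D.5 The Upper Bounds in Theorem 1

Put $e=\|\widehat P-P^*\|$. We first show that
$$
e\le C\big(\sqrt{\zeta(e)}+\zeta\big).\tag{9}
$$
This is trivial if $\zeta>\nu/2$, since $e$ is bounded. Otherwise $\widehat V_W\ge\nu/2$, and $t=\widehat r(P^*)$ satisfies $0\le t\le C$ and $|t-r(P^*)|\le C\zeta$.

The function $\widehat V_B-t\widehat V_W$ vanishes at $P^*$ and is nonnegative at $\widehat P$. In its increment between these points, replace the empirical variations by population ones, and then replace $t$ by $r(P^*)$. Since $V_W$ is Lipschitz,
$$
V_B(\widehat P)-r(P^*)V_W(\widehat P)\ge-C\zeta(e)-C\zeta e .
$$
By (1), the left side is at most $-\nu\varrho e^2$. This proves (9). The argument uses only (1) and a bound on the second moments of the subjects.

For $q=1$, (9) and Proposition 5(b) give $e\le C(\sqrt{\omega e}+\omega)$, and hence $e\le C\omega$.

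For every $q$, the bounds $\zeta(e)\le2\zeta\le8$ give $e^2\le C\zeta$. With Proposition 5(a), this settles $q\ge3$.

For $q=2$, take $\delta=m^{-1/8}$ and split according to whether $e\le\delta$. Proposition 5(a) and (c) give
$$
\mathbb Ee\le C\sqrt{\mathbb E\zeta(\delta)}+C\,\mathbb E\zeta+\frac{\mathbb Ee^2}{\delta}\le Cm^{-1/4}(\log m)^{-1/12}+Cm^{-3/8}.\qquad∎
$$

## Appendix E. Proof of Theorem 6

**Part (a).** The example has two component matchings whose costs are nearly tangent. Square-root sensitivity in such degenerate problems is familiar from parametric optimization (Bonnans and Shapiro, 2000).

For small $\delta>0$, put $x=Re_2$ and $z=4R(e_1\cos\delta+e_2\sin\delta)$. For $\alpha\in\{0,4R^2\delta^2\}$, define
$$
\begin{aligned}
G_1&=\tfrac12N(x,9I)+\tfrac12N(-x,I),\\
G_2&=\tfrac12N(x,16I)+\tfrac12N(-x,4I),\\
G_3&=\tfrac12N(z+x,(2-\alpha)^2I)+\tfrac12N(z-x,(2+\alpha)^2I).
\end{aligned}
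$$
In a class with at least two subjects, give one subject $G_2$ and the others $G_1$. Give all remaining subjects $G_3$.

After projection on a unit vector $a$, a component cost is the squared difference of means plus the squared difference of standard deviations. Squared MAW is the smaller of the costs of the two matchings. It equals $1$ for $(G_1,G_2)$. For $(G_1,G_3)$ it equals $(1-\alpha)^2+f_\alpha(a)$, where
$$
f_\alpha(a)=\langle a,z\rangle^2+4\min\{\alpha,\langle a,x\rangle^2\}.
$$
For $(G_2,G_3)$ it is larger by $1$. Thus $V_W$ is a positive constant, and the ratio is a fixed positive multiple of $f_\alpha$ plus a term independent of $a$.

When $\alpha=0$, the maximizer makes angle $\delta$ with $e_1$, and (2) gives quadratic growth.

When $\alpha=4R^2\delta^2$, use the bound $f_\alpha(a)\le a^\top(zz^\top+4xx^\top)a$. This matrix has eigengap at least $12R^2$. Its leading eigenvector lies in the span of $e_1,e_2$, at an angle $\theta$ from $e_1$ with
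$$
\tan2\theta=\frac{4\sin2\delta}{4\cos2\delta-1},\qquad\text{so}\qquad\theta=\tfrac43\delta+O(\delta^3).
$$
At this vector $\langle a,x\rangle^2\le\alpha$, so the bound is an equality. The vector therefore maximizes $f_\alpha$, and (2) again gives quadratic growth with a constant independent of $\delta$.

The two maximizers are at distance at least $c\delta$. By joint convexity of the Kullback–Leibler divergence, the divergence between the two sample laws is at most $Cm\delta^4$. Taking $\delta=c\,m^{-1/4}$ and applying the two-point bound proves (a).

**Part (b).** Condition each subject distribution on the ball of radius $L=C\sqrt{\log m}$. For large $C$, Gaussian tails imply that every projected pair cost changes by at most $Cm^{-2}$. They also allow the samples to be coupled with samples from the conditioned laws, so that the two agree with probability at least $1-C/m$.

On this event, Proposition 5(b), applied after rescaling by $L$, gives
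$$
\zeta\le64L^2\omega+Cm^{-2},\qquad\zeta(e)\le64L^2\omega e+Cm^{-2}.
$$
Inequality (9) then yields $e\le C(L^2\omega+1/m)$. Since $e$ is bounded, $\mathbb Ee\le Cm^{-1/2}\log m$. ∎

## References

S. M. Bates. Toward a precise smoothness hypothesis in Sard's theorem. *Proceedings of the AMS*, 117, 1993.

J. F. Bonnans and A. Shapiro. *Perturbation Analysis of Optimization Problems*. Springer, 2000.

E. M. Bronshtein. ε-entropy of convex sets and functions. *Siberian Mathematical Journal*, 17, 1976.

C. L. Canonne, A. Jain, G. Kamath, and J. Li. The price of tolerance in distribution testing. *COLT*, 2022. arXiv:2106.13414.

L. Chizat, P. Roussillon, F. Léger, F.-X. Vialard, and G. Peyré. Faster Wasserstein distance estimation with the Sinkhorn divergence. *NeurIPS*, 2020.

A. Delalande and Q. Mérigot. Quantitative stability of optimal transport maps under variations of the target measure. *Duke Mathematical Journal*, 172, 2023.

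W. Ford. Quantitative uniqueness of Kantorovich potentials. arXiv:2603.29595, 2026.

P. K. Leung, R. Okada, and S. L.-H. Wong. Minimax estimation in entropic optimal transport. arXiv:2612.36049, 2026.

J. Li and L. Lin. Canonical variates in Wasserstein metric space. arXiv:2405.15768, 2024; revised 2026.

T. Lin, Z. Zheng, E. Y. Chen, M. Cuturi, and M. I. Jordan. On projection robust optimal transport: Sample complexity and model misspecification. *AISTATS*, 2021.

T. Manole and J. Niles-Weed. Sharp convergence rates for empirical optimal transport with smooth costs. *Annals of Applied Probability*, 34, 2024.

J. Niles-Weed and P. Rigollet. Estimation of Wasserstein distances in the spiked transport model. *Bernoulli*, 28, 2022.

W. F. Osgood. A Jordan curve of positive area. *Transactions of the AMS*, 4, 1903.

F.-P. Paty and M. Cuturi. Subspace robust Wasserstein distances. *ICML*, 2019.

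H. Sagan. *Space-Filling Curves*. Springer, 1994.

A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

V. Q. Vu, J. Cho, J. Lei, and K. Rohe. Fantope projection and selection: A near-optimal convex relaxation of sparse PCA. *NeurIPS*, 2013.

H. Whitney. A function not constant on a connected set of critical points. *Duke Mathematical Journal*, 1, 1935.

Y. Yomdin. The geometry of critical and near-critical values of differentiable mappings. *Mathematische Annalen*, 264, 1983.
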